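# The Distance from Hidden Minima to the Nearest Critical Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the squared loss of a two-layer ReLU network with $d$ Gaussian inputs, $d$ neurons and an orthonormal target. This loss has families of minima that are found in training (type II) and families that are not (type I, or *hidden*). We ask how far these minima lie from all other critical points, symmetric or not, as $d$ grows. We prove that the Frobenius distance tends to exactly $1$ for both types, including the global minimum. At the nearest critical points, one neuron has almost vanished and the others have hardly moved. The two types share the constant because a reflection matches their landscapes asymptotically on every bounded ball. With an affine skip connection, the distance from the target equals $1$ in every dimension $d\ge2$.

## 1. Introduction

A positive definite Hessian shows that a minimum is isolated, but not how far the isolation extends. We determine this distance for the loss

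$$\mathcal L(W)=\frac12\,\mathbb E_{\mathbf x\sim\mathcal N(0,I_d)}\Big(\sum_{i}\sigma(\langle W_i,\mathbf x\rangle)-\sum_{j=1}^d\sigma(\mathbf x_j)\Big)^2, \tag{1}$$

where $\sigma(t)=\max\{0,t\}$ and $W_i$ are the rows of $W\in M(d,d)$. A *critical point* is a matrix with nonzero rows at which the gradient vanishes. Matrices carry the Frobenius norm $\|\cdot\|$, and vectors the Euclidean norm $|\cdot|$.

Safran and Shamir [12] certified spurious minima of (1) for $6\le d\le20$. Arjevani and Field [3, 4, 5] constructed infinite families $C_p^{\rm I}$ and $C_p^{\rm II}$, for small $p$, with isotropy $\Delta(S_{d-p}\times S_p)$. The loss tends to $\frac12-\frac1\pi$ along the former and to $0$ along the latter, and $C_0^{\rm II}=I$.

Arjevani [1] distinguishes the two types by the symmetry of *tangency arcs* (see also [2]), in particular those realizing

$$m_C(r)=\min\{\mathcal L(W):\|W-C\|=r\}.$$

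He then continues these arcs numerically, inside fixed-point spaces, to estimate distances to adjacent critical points. For $d=7$ the finite radii range from $0.29$ to $1.75$. For $d=100$, ten of the eleven reported radii lie between $0.97$ and $1.05$, whatever the type.

This clustering suggests a question. *Does the distance to the nearest critical point in the whole space $M(d,d)$ have a limit, and does the limit depend on whether the minimum is hidden?* Continuation cannot settle it, since an arc may stop at a bifurcation and critical points of low symmetry are never visited.

The lower bounds we know of are perturbative. Near the target, the Hessian estimates of [13, 14] give local strong convexity, with a radius that is unspecified or shrinks with the width. Li and Yuan [11] prove one-point convexity in an operator-norm ball of radius $1/100$, under a side condition on the neuron norms. We know of no published dimension-free bound at the spurious minima. Recent work classifies the critical points of two-neuron networks [10], and describes wider networks under a block-symmetric ansatz [9].

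Our contributions are as follows.

- For both types and every $p=o(d)$, the distance to the nearest critical point tends to $1$. Up to $o(1)$, the nearest critical points are obtained by deleting one neuron (Theorem 2).
- The lower bound follows from a result on the loss with its affine part removed (Theorem 1). This also gives an exact answer in every dimension for networks with an affine skip connection (Corollary 1).
- A reflection relates the landscapes around the two types (Lemma 1). Consequently, for every fixed $r$, their profiles $m_C(r)$ differ asymptotically by the constant $\frac12-\frac1\pi$ (Corollary 2).

## 2. Framework: the centered loss and a reflection

In this section the network has $d'\in\{d-1,d\}$ neurons, and $I$ denotes the first $d'$ rows of the identity. Limits are taken as $d\to\infty$. For matrices, $O(\cdot)$ and $o(\cdot)$ refer to the Frobenius norm. The lemmas are proved in Appendix A.

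### 2.1. The centered loss

On $[-1,1]$ define

$$g(t)=\arcsin t,\qquad \rho(t)=\frac{g(t)}t,\qquad \psi(t)=1-\sqrt{1-t^2},\qquad \kappa(t)=tg(t)-\psi(t).$$

Then $\kappa'=g$. Put $\kappa_1=\kappa(1)=\frac\pi2-1$.

Write the rows of a matrix $X$ as $X_i=a_iu_i$, with $a_i>0$ and $|u_i|=1$. Let $A=\operatorname{diag}(a_i)$, let $U$ have rows $u_i$, and let $G=UU^\top$. The arc-cosine kernel formula [6] gives

$$2\pi\mathcal L(X)=\frac\pi4|X^\top\mathbf 1-\mathbf 1|^2+\frac12\Big(\sum_ia_i-d\Big)^2+F(X),\tag{2}$$

$$F(X)=\frac12\sum_{i,k}a_ia_k\kappa(G_{ik})-\sum_{i,j}a_i\kappa(U_{ij})+\frac{d\kappa_1}2 .\tag{3}$$

The first two terms of (2) come from the linear and constant components of the residual. Separating them is standard [8, 11]. We call $F$ the *centered loss*. It is unchanged when a row changes sign.

Split $U=U_0+N$, where $U_0$ carries the diagonal entries $c_i=U_{ii}$, and put $s_i=|N_i|$. Thus $|X_i-e_i|^2=s_i^2+(a_i-c_i)^2$. Let $\Gamma$ have zero diagonal and entries $\Gamma_{ik}=g(G_{ik})$ for $i\ne k$. Define

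$$Y_{ij}=(\rho(c_i)-\rho(U_{ij}))U_{ij},\qquad \gamma_i=\sum_{k\ne i}a_kG_{ik}g(G_{ik})\ge0,\qquad \beta_i=\langle Y_i,N_i\rangle .$$

For a unit vector $e$, the gradient of $x\mapsto|x|\kappa(t)$, where $t=\langle x,e\rangle/|x|$, is $g(t)e-\psi(t)x/|x|$. Hence

$$\nabla F=\operatorname{diag}(\nu_i)\,U+\Gamma X+Y,\tag{4}$$

$$\nu_i=\kappa_1a_i-(\rho-\psi)(c_i)+\sum_{j\ne i}\psi(U_{ij})-\sum_{k\ne i}a_k\psi(G_{ik}).\tag{5}$$

The radial component of the $i$th row of the gradient is

$$\langle\nabla_iF,u_i\rangle=\nu_i+\gamma_i+\beta_i=\sum_ka_k\kappa(G_{ik})-\sum_j\kappa(U_{ij}).\tag{6}$$

### 2.2. Common coordinates for the two types

Let $b=\mathbf 1/\sqrt d$, $\Pi=I_d-bb^\top$ and $R=I_d-2bb^\top$. Let $\epsilon\in\{\pm1\}^{d'}$ have $p=o(d)$ negative entries, and put $D=\operatorname{diag}(\epsilon)$. We use the isometric coordinates

$$W=DX\quad(\text{type II},\ \tau=0),\qquad W=-DXR\quad(\text{type I},\ \tau=1).$$

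Since $-R$ is orthogonal and fixes $\mathbf 1$,

$$2\pi\mathcal L(W)=\mathcal G_\tau(X):=\frac\pi4|\ell|^2+\frac12\mu^2+F_\tau(X),\tag{7}$$

where $\ell=X^\top\epsilon-\mathbf 1$, $\mu=\sum_ia_i-d$, $F_0=F$ and $F_1(X)=F(XR)$.

**Lemma 1.** *Fix $r>0$. Statements (a) and (b) hold uniformly on $\|X-I\|\le r$.*

*(a) We have $\nabla F=O(1)$ and $\langle\nabla F,U\rangle=\kappa_1\mu+O(1)$. Changing $A$ and $U$ by $o(1)$ changes $\nabla F$ by $o(1)$.*

*(b) The function $F_1(X)-F(X)-2\kappa_1\langle Ib,Xb\rangle$ and its gradient are $O(d^{-1/4})$.*

*(c) There is an absolute $r_0>0$ such that, for large $d$, both $F_0$ and $F_1$ are $\frac12$-strongly convex on $\|X-I\|\le r_0$.*

Call a sequence of square matrices with nonzero rows *asymptotically critical* if

$$(X-I)^\top b\to0\qquad\text{and}\qquad \Pi\,\nabla F(X)\to0.\tag{8}$$

This condition involves neither $\tau$ nor $\epsilon$.

**Lemma 2.** *Let $d'=d$. Every sequence of critical points of $\mathcal G_\tau$ with $X-I=O(1)$ is asymptotically critical, and satisfies $\ell\to0$ and $\mu\to0$.*

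**Lemma 3.** *For large $d$, $\mathcal G_\tau$ has a local minimum $X^*_\tau=I+o(1)$. If $d'=d$, it is the only critical point with $\|X-I\|\le r_0$.*

For $d'=d$, with the negative signs placed last, set

$$C_p^{\rm II}=DX_0^*,\qquad C_p^{\rm I}=-DX_1^*R.$$

By uniqueness these minima are fixed by $\Delta(S_{d-p}\times S_p)$. For $p\in\{0,1\}$ they are the four families of [1], since the leading Puiseux coefficients in [3, 5] place those families within $o(1)$ of $D$ and $-DR$.

## 3. Main results: distance and shape of the nearest critical points

Now let $d'=d$. One usually excludes critical points by pairing the gradient with $X-I$. We use instead a direction built from $X^{-1}$, which exists when $\|X-I\|<1$. For a diagonal matrix $B$, put

$$Z_B=ANBX^{-\top}+B(U_0U-I).\tag{9}$$

By (4), $\nabla F=MX+Y$, where $M$ is symmetric with off-diagonal part $\Gamma$. The inner products of $MX$ with the two terms of (9) are

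$$\sum_iB_{ii}\sum_{k\ne i}a_k\Gamma_{ik}N_{ki}\qquad\text{and}\qquad\sum_iB_{ii}\sum_{k\ne i}a_k\Gamma_{ik}(c_iG_{ik}-N_{ki}).$$

The terms containing $N_{ki}$ cancel. Adding the contribution of $Y$ gives

$$\langle\nabla F,Z_B\rangle=\sum_iB_{ii}c_i(\gamma_i+\beta_i)+\sum_ka_k\langle Y_k,X^{-1}BN_k\rangle .\tag{10}$$

Thus $\Gamma$ enters only through the nonnegative numbers $\gamma_i$. We take $B=I$ when every neuron is within angle $\pi/4$ of its target, and $B=e_ie_i^\top$ when neuron $i$ is not.

**Theorem 1.** *Let $X$ be an asymptotically critical sequence with $\limsup\|X-I\|\le1$. Then the distance from $X$ to the set*

$$\{I\}\cup\{I-e_je_j^\top:1\le j\le d\}$$

*tends to zero.*

If an affine function of the input is added to the network and optimized, the resulting loss is $F/2\pi$.

**Corollary 1.** *For every $d\ge2$, the only critical point of $F$ with $\|X-I\|\le1$ is $I$. Every larger ball about $I$ contains other critical points.*

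### 3.1. Type I and type II minima

**Theorem 2.** *Let $p=o(d)$, and let $C$ be $C_p^{\rm I}$ or $C_p^{\rm II}$. Write $C^{(j)}$ for $C$ with its $j$th row replaced by zero.*

*A. The distance to the nearest critical point satisfies*

$$\lim_{d\to\infty}\ \inf\{\|W-C\|:\ W\ne C\text{ is a critical point of }\mathcal L\}=1 .$$

*B. If $W\ne C$ is critical and $\|W-C\|\le1+o(1)$, then $\min_j\|W-C^{(j)}\|\to0$.*

*C. For every choice of $j=j(d)$ there are critical points $W=C^{(j)}+o(1)$.*

All rows of $C$ have norm $1+o(1)$. The theorem therefore remains true if matrices with a zero row are also counted as critical.

**Corollary 2.** *For $p=o(d)$ and every fixed $r>0$,*

$$m_{C_p^{\rm I}}(r)-m_{C_p^{\rm II}}(r)\longrightarrow\frac12-\frac1\pi .$$

## 4. Concluding remarks and future work

In high dimension, hidden minima are as isolated as the global minimum. Arjevani and Field [4] suggested that some measure of width other than the Hessian spectrum might separate minima. Theorem 2 and Corollary 2 rule out two such measures at leading order.

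The least curved direction need not point to the nearest critical point. By [1], the minimal Hessian eigenvalue at $C_0^{\rm I}$ belongs to the exterior square representation, which consists of skew-symmetric matrices. By Theorem 2B, the displacement to a nearest critical point is asymptotically diagonal, hence orthogonal to that representation.

There is also a close competitor. By (4), $F$ is critical at the matrix obtained from $I$ by rotating two rows through $\pi/4$ in their plane and scaling them by $2\kappa(1/\sqrt2)/\kappa_1$. Its distance from $I$ is $1.044\ldots$. This small margin is why Appendix B keeps track of numerical constants.

We have not determined the rate of convergence in Theorem 2, which may depend on the type. Nor do we claim that the unit ball lies in the basin of attraction of gradient flow.

## References

1. Y. Arjevani. Hidden minima in two-layer ReLU networks. arXiv:2312.16819.
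2. Y. Arjevani. Symmetry & critical points. arXiv:2408.14445.
3. Y. Arjevani and M. Field. Symmetry & critical points for a model shallow neural network. arXiv:2003.10576.
4. Y. Arjevani and M. Field. Analytic characterization of the Hessian in shallow ReLU models: a tale of symmetry. NeurIPS, 2020.
5. Y. Arjevani and M. Field. Analytic study of families of spurious minima in two-layer ReLU neural networks: a tale of symmetry II. NeurIPS, 2021.
6. Y. Cho and L. Saul. Kernel methods for deep learning. NeurIPS, 2009.
7. K. Fukumizu and S. Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. *Neural Networks* 13, 2000.
8. R. Ge, J. Lee and T. Ma. Learning one-hidden-layer neural networks with landscape design. ICLR, 2018.
9. J. Huang, B. Loureiro and S. Sarao Mannelli. Sharp description of local minima in the loss landscape of high-dimensional two-layer ReLU neural networks. arXiv:2604.09412.
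10. B. Li, M. Li, D. Wu and T. Wang. Gradient descent on two ReLU neurons: global landscape and bifurcation dynamics. arXiv:2610.42118.
11. Y. Li and Y. Yuan. Convergence analysis of two-layer neural networks with ReLU activation. NeurIPS, 2017.
12. I. Safran and O. Shamir. Spurious local minima are common in two-layer ReLU neural networks. ICML, 2018.
13. I. Safran, G. Yehudai and O. Shamir. The effects of mild over-parameterization on the optimization landscape of shallow ReLU neural networks. COLT, 2021.
14. K. Zhong, Z. Song, P. Jain, P. Bartlett and I. Dhillon. Recovery guarantees for one-hidden-layer neural networks. ICML, 2017.

## Appendix A. Proofs of Lemmas 1–3

Put $h(t)=g(t)-t$ and $\chi(t)=\psi(t)-t^2/2$. Both are $\frac12$-Hölder on $[-1,1]$ and have derivative $O(t^2)$ near $0$. Therefore

$$|h(t)-h(t')|+|\chi(t)-\chi(t')|=O\big((t^2+t'^2)|t-t'|^{1/2}\big).\tag{11}$$

We write $h[U]$ for the entrywise application of $h$.

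### Proof of Lemma 1

**(a)** Since $|u_i-e_i|\le2|X_i-e_i|$, the matrices $U-I$, $A-I_{d'}$, $G-I_{d'}$, $\Gamma$ and $Y$ are $O(1)$.

The function $\rho-\psi$ has bounded derivative $\sqrt{1-t^2}/t-g(t)/t^2$ and equals $\kappa_1$ at $1$. Also $\sum_i(1-c_i)=\frac12\|U-I\|^2$ and $\psi(t)\le t^2$. So (5) gives

$$\sum_i|\nu_i-\kappa_1(a_i-1)|=O(1).$$

The first two claims follow from (4) and (6).

For the last claim, apply (11) to the off-diagonal entries of $G$ and $U$ in (4) and (5), noting that their squares have bounded sum. The remaining terms are controlled by the Lipschitz continuity of $\rho-\psi$, the uniform continuity of $\rho$, and the formula $Y_{ij}=(\rho(c_i)-1)N_{ij}-h(N_{ij})$.

**(b)** Let $H(t)=\kappa(t)-t^2/2$ and $\Phi(X)=\sum_{i,j}a_iH(U_{ij})$. By (3), $F_1(X)-F(X)=\Phi(X)-\Phi(XR)$. With $\tilde U=UR$, the gradient of this difference is

$$2h[\tilde U]bb^\top+\big(h[U]-h[\tilde U]\big)-\operatorname{diag}\Big(\sum_j\big(\chi(U_{ij})-\chi(\tilde U_{ij})\big)\Big)U .$$

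We have $\tilde U-I=O(1)$ and

$$|U_{ij}-\tilde U_{ij}|=2|(Ub)_i|/\sqrt d\le2/\sqrt d.$$

The off-diagonal entries of $h[\tilde U]$ have bounded absolute sum, and $h(\tilde U_{ii})-\kappa_1=O(|\tilde U_i-e_i|)$. So the first term equals $2\kappa_1Ibb^\top+O(d^{-1/2})$.

In the other two terms, the off-diagonal entries of $U$ and $\tilde U$ contribute $O(d^{-1/4})$, by (11). The diagonal entries contribute to row $i$ the vector

$$\theta_i(e_i-u_i)+(\theta_i-\theta_i')u_i,$$

where $\theta_i=h(U_{ii})-h(\tilde U_{ii})$ and $\theta_i'=\chi(U_{ii})-\chi(\tilde U_{ii})$ are $O(d^{-1/4})$. The first summands have total norm $O(d^{-1/4})$.

For the second summands, note that $h-\chi$ is Lipschitz on $[0,1]$, and that $U_{ii},\tilde U_{ii}\ge0$ for all but $O(1)$ indices. Hence

$$\sum_i(\theta_i-\theta_i')^2=O(|Ub|^2/d)+O(d^{-1/2}).$$

This proves the gradient estimate.

Finally,

$$F_1(I)-F(I)=d'\big(H(1)-H(1-2/d)-(d-1)H(2/d)\big)=2\kappa_1+O(d^{-1/2}).$$

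Integrating the gradient along the segment from $I$ to $X$ gives the estimate for the values.

**(c)** Up to a constant,

$$F_\tau(X)=\frac{\kappa_1}2\|X\|^2+\frac12\sum_{i\ne k}a_ia_k\kappa(G_{ik})-\sum_i\phi(R^\tau X_i),\qquad \phi(x)=|x|\sum_j\kappa(x_j/|x|).$$

Along a unit-speed line in the ball of radius $r_0\le\frac12$, the first two derivatives of $A$ and $G$ are $O(1)$. We have $\kappa''\ge0$, $|\kappa'(t)|\le2|t|$ and $\kappa(t)\le t^2$. So the middle sum has second derivative at least $-O(r_0)$.

With $u=x/|x|$ and $P=I_d-uu^\top$,

$$\nabla^2\phi(x)=\frac1{|x|}\Big(\sum_j\frac{Pe_je_j^\top P}{\sqrt{1-u_j^2}}-\sum_j\psi(u_j)\,P\Big).$$

Suppose $u$ makes a small angle $\theta$ with $e_i$. In the first sum, the term $j=i$ has operator norm $\sin\theta$, and the other terms add up to $P$ with operator-norm error $O(\theta^2)$. Also $\sum_j\psi(u_j)=1+O(\theta)$. Thus $\nabla^2\phi$ has operator norm $O(\theta)$ for $|x|\ge\frac12$, and extends continuously to $\theta=0$.

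Since $|R^\tau X_i-e_i|\le r_0+2/\sqrt d$, all eigenvalues of $\nabla^2F_\tau$ are at least $\kappa_1-O(r_0+d^{-1/2})$. As $\kappa_1>\frac12$, the claim follows. ∎

### Proof of Lemma 2

By Lemma 1(b), a critical point satisfies

$$\tfrac\pi2\epsilon\ell^\top+\mu U+\nabla F+2\tau\kappa_1bb^\top=O(d^{-1/4}).\tag{12}$$

Let $\Pi_\epsilon$ be the projection onto $\epsilon^\perp$. We have $\nabla F=O(1)$ and $\|\Pi_\epsilon U\|\ge\sqrt d-O(1)$. Applying $\Pi_\epsilon$ to (12) therefore gives $\mu=O(d^{-1/2})$, and then (12) gives $\ell=O(d^{-1/2})$.

Now pair (12) with $U$ and use Lemma 1(a). This yields $(d+\kappa_1)\mu=O(d^{1/4})$, so $\mu U\to0$.

Since $|b-\epsilon/\sqrt d|=2\sqrt{p/d}\to0$, applying $\Pi$ to (12) shows that $\Pi\nabla F\to0$. Finally,

$$(X-I)^\top b=\ell/\sqrt d+X^\top(b-\epsilon/\sqrt d)\to0.\qquad∎$$

### Proof of Lemma 3

Let $y=\mathbf 1-\frac d{d'}I^\top\epsilon$, so that $|y|=o(\sqrt d)$. Put

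$$\bar X=\frac d{d'}I+\frac1{d'}\epsilon y^\top=I+o(1).$$

At $\bar X$ we have $\ell=0$ and $\mu=\sum_i\bar X_{ii}-d+o(1)=o(1)$. Thus $\mathcal G_\tau(\bar X)=F_\tau(I)+o(1)$.

By (4), $\nabla F(I)=0$. On the ball of radius $r_0$, Lemma 1(b) therefore gives

$$\langle\nabla F_\tau(I),X-I\rangle=2\tau\kappa_1\langle\ell,b\rangle/\sqrt d+o(1)\ge-\tfrac\pi4|\ell|^2-o(1).$$

By Lemma 1(c), $\mathcal G_\tau(X)\ge F_\tau(I)+\frac14\|X-I\|^2-o(1)$ on that ball. A minimizer over the closed ball is thus $I+o(1)$, and so is a local minimum.

Suppose $d'=d$ and $X,X'$ are critical points in the ball, and let $E=X-X'$. Both $\langle U,E\rangle$ and $\langle U',E\rangle$ equal $\mu-\mu'+O(\|E\|^2)$. Since $|\ell|^2$ is convex,

$$0=\langle\nabla\mathcal G_\tau(X)-\nabla\mathcal G_\tau(X'),E\rangle\ge\big(\tfrac12-O(|\mu|+|\mu'|)\big)\|E\|^2 .$$

By Lemma 2, $\mu,\mu'\to0$, so $E=0$ for large $d$. ∎

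## Appendix B. Two inequalities for a single neuron

The power series $\hat\rho(t)=\rho(\sqrt t)=1+t/6+3t^2/40+\cdots$ has positive coefficients, and

$$\hat\rho(\tfrac12)=1.1107\ldots,\qquad\hat\rho'(\tfrac12)=0.3034\ldots.$$

For $c^2+s^2=1$, consider the quotient

$$Q=\frac{\rho(c)-\rho(s)}{c^2-s^2}.\tag{13}$$

It is the mean of the convex function $\hat\rho'$ over an interval centered at $\frac12$. So it increases with $|c^2-s^2|$, from $\hat\rho'(\frac12)$ to $\kappa_1$.

In both lemmas below we drop the index of the neuron, which has $s^2\le\frac12$ and $c>0$. We write

$$\xi=a-c,\qquad v=c^2-s^2,\qquad\omega=\rho(c)-\rho(s),\qquad\eta=\rho(c)-1 .$$

By (13) and the convexity of $\hat\rho$,

$$\omega\ge0.3v,\qquad \eta\ge0.22c^2,\qquad \eta-\omega\le\tfrac29s^2,\qquad \rho(t)-1\le\frac{t^2}{s^2}(\eta-\omega)\quad(|t|\le s).\tag{14}$$

Both lemmas are immediate when $s=0$, so we assume $s>0$.

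**Lemma 4.** *Suppose $\|X-I\|<1$ and $a_k\le1.01$ for all $k$. If $s_i^2\le\frac12$ and $a_i\ge0.89-0.88\gamma_i$, then*

$$T_i:=c_i(\gamma_i+\beta_i)+a_i\langle Y_i,X^{-1}N_i\rangle\ge10^{-4}a_is_i^2 .$$

*Proof.* **Step 1: the position of $y=X^{-1}N_i$.** Since $N_{ii}=0$, the vector $y$ is orthogonal to $u=ce_i+N_i$. Write

$$y=\alpha\Big(N_i-\frac{s^2}ce_i\Big)+y_\perp,\qquad y_\perp\perp e_i,N_i,\qquad\delta=|y_\perp|^2 .$$

Let $E$ be $X-I$ with row $i$ replaced by zero. Then

$$\|E\|^2<c^2-\xi^2,\qquad Ey=(1-\alpha)N_i-y_\perp,\qquad|y|^2=\alpha^2s^2/c^2+\delta.$$

Bessel's inequality $|Eu|^2+|Ey|^2/|y|^2\le\|E\|^2$ gives

$$|Eu|^2+\xi^2<\frac{s^2(2\alpha-1-\delta)}{\alpha^2s^2/c^2+\delta}.$$

Hence $\alpha>(1+\delta)/2$, and the right side is at most $c^2(2\alpha-1-\delta)/\alpha^2\le c^2/(1+\delta)$.

The vector $Eu+N_i$ has entries $a_kG_{ik}$ for $k\ne i$ and $0$ at $i$, so its squared norm is at most $1.01\gamma$. Therefore $|Eu|^2\ge s^2-1.43\sqrt\gamma$. With $w=\delta/(1+\delta)$, and using $c^2\ge\frac12$, we obtain

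$$w\le2\big(v-\xi^2+1.43\sqrt\gamma\big).\tag{15}$$

**Step 2: the component $Y_\perp$ of $Y_i$ orthogonal to $N_i$.** For $j\ne i$ put $\pi_j=N_{ij}^2/s^2$ and $f_j=\rho(s)-\rho(N_{ij})$. Then $Y_{ij}=(\omega+f_j)N_{ij}$, and

$$\beta=\omega s^2+\beta_0,\qquad\text{where }\beta_0=s^2\sum_j\pi_jf_j.$$

By (14), $(1-\pi_j)(\eta-\omega)\le f_j\le\eta-\omega$. Consequently

$$|Y_\perp|^2=\frac{s^2}2\sum_{j\ne l}\pi_j\pi_l(f_j-f_l)^2\le\frac{s^2}2(\eta-\omega)^2\sum_j\pi_j(1-\pi_j)\le\frac{\eta-\omega}2\beta_0\le\frac{s^2\beta_0}9 .$$

Since $c/a\ge0.7$ and $\alpha>(1+\delta)/2$,

$$T_i/a\ge0.7\gamma+(1.2+\delta/2)(\omega s^2+\beta_0)-\tfrac s3\sqrt{\beta_0\delta}.$$

Minimize over $\beta_0\ge0$ and put $J=1.4\gamma+0.36v$. This gives

$$\frac{18\,T_i}{as^2}\ge18J-\frac{\delta}{2.4+\delta}=18J-\frac w{2.4-1.4w}.\tag{16}$$

**Step 3: comparison of $w$ and $J$.** We have $c=\sqrt{(1+v)/2}\le0.71+0.36v$, so $\xi\ge0.18-0.88\gamma-0.36v$. Inserting $\xi^2\ge0.36\xi-0.0324$ into (15) gives

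$$w\le2.26v+0.64\gamma+2.86\sqrt\gamma-0.064\le6.3J+2.42\sqrt J-0.064 .$$

By the AM–GM inequality, $2.42\sqrt J\le\min\{0.06+24.5J,\ 0.24+6.2J\}$. So

$$w\le\min\{31J-0.004,\ 12.5J+0.18\}.$$

If $w\le0.4$, the right side of (16) is at least $0.58w+0.002-0.55w\ge0.002$.

If $0.4\le w\le1$, it is at least $1.44(w-0.18)-w/(2.4-1.4w)$. This function is concave and exceeds $0.09$ at both endpoints.

In both cases $T_i\ge(0.002/18)\,as^2$. ∎

**Lemma 5.** *Let $k\ne1$, and suppose $r=|X_k-e_k|$ satisfies $r^2<\frac12$. Let $z=e_1-\zeta$, with $\zeta_1=0$, be orthogonal to $X_k$. Then*

$$a_kU_{k1}\langle Y_k,z\rangle\ge\tfrac1{10}\big(\zeta_k^2-2r^2|\zeta|^2\big).$$

*Proof.* Put $\lambda=(1-2r^2)/(10c^2)$, which lies in $(0,\frac1{10}]$. We first show that

$$a\omega\ge\lambda,\qquad a\eta\ge1.5\lambda,\qquad a\eta-2\lambda\le0.4\,r^2/s^2 .\tag{17}$$

The quadratic $2\xi^2+\sqrt2v\xi+v(\sqrt{1+v}-1)$ is nonnegative, because $\sqrt{1+v}\ge1+v/4$. Equivalently, $1-2r^2=v-2\xi^2\le\sqrt2\,va$. Using $c^2\ge\frac12$ and $v\le c^4$, we get

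$$\lambda/a\le\min\{0.3v,\ 0.142c^2\}.$$

Together with (14), this gives the first two inequalities of (17).

For the third, write $c=\cos\theta$. Then

$$c\eta=\tfrac\pi2-\theta-\cos\theta\le\kappa_1-\theta+\theta^2/2\le\kappa_1-s+s^2/2.$$

Also $\eta\le\kappa_1$ and $2\lambda\ge0.2-0.4s^2-0.4\xi^2$. Hence

$$a\eta-2\lambda\le0.371-s+0.9s^2+\kappa_1|\xi|+0.4\xi^2 .$$

Now use $\kappa_1|\xi|\le0.41s^2+0.2\xi^2/s^2$, $0.4\xi^2\le0.2\xi^2/s^2$ and $1.31s^2\le s$. The right side is then at most $0.4(1+\xi^2/s^2)$, which proves (17).

Put $q=U_{k1}$, $t^2=s^2-q^2$ and $\omega_j=\rho(c)-\rho(U_{kj})\in[\omega,\eta]$ for $j\neq k$. Let $\sum'$ run over $j\ne1,k$, and put $L^2=\sum'\zeta_j^2$, with $t,L\ge0$. Orthogonality gives $c\zeta_k=q-\sum'U_{kj}\zeta_j$. So the left side of the asserted inequality minus the right side equals

$$(a\omega_1-\lambda)q^2-q\sum\nolimits'(a\omega_j-2\lambda)U_{kj}\zeta_j-\lambda\Big(\sum\nolimits'U_{kj}\zeta_j\Big)^2+\frac{r^2}5L^2 .$$

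By (14), $\omega_1\ge(q^2\omega+t^2\eta)/s^2$. By (17) and Cauchy–Schwarz, the expression is therefore at least

$$\frac{a\eta-\lambda}{s^2}(qt)^2-\max_j|a\omega_j-2\lambda|\,|qt|\,L+\frac{r^2}{10}L^2 .$$

This is nonnegative provided that, for every $j$,

$$(a\omega_j-2\lambda)^2\le0.4\,\frac{r^2}{s^2}\,(a\eta-\lambda).$$

If $a\omega_j\ge2\lambda$, this follows from the third inequality of (17). Otherwise the first two inequalities bound the left side by $\lambda^2\le0.2(a\eta-\lambda)$. ∎

## Appendix C. Proof of Theorem 1

It suffices to show that every subsequence has a further subsequence along which the conclusion holds. We therefore pass to subsequences freely.

If $a_j\to0$ for some $j=j(d)$, then row $j$ contributes $1-o(1)$ to $\|X-I\|^2$. So $X=I-e_je_j^\top+o(1)$, as required.

We may thus assume that all $a_i$ are bounded below, and we prove that $X-I\to0$. By Lemma 1(a), condition (8) now survives any $o(1)$ change of $X$. Shrinking $X-I$ slightly, we may assume $\|X-I\|<1$. Then $c_i>a_i/2$, so the $c_i$ are bounded below too.

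Each row of $bb^\top\nabla F$ is $O(d^{-1/2})$, so (8) implies

$$\max_i|\nabla_iF|\to0 .\tag{18}$$

We have $t^2/2+t^4/24\le\kappa(t)\le\min\{\kappa_1t^2,\ tg(t)/2\}$. Hence (6) and (18) give, uniformly in $i$,

$$a_i\le1+o(1),\qquad\kappa_1a_i\ge\frac12+\frac{c_i^4}{24}-\frac{\gamma_i}2-o(1).\tag{19}$$

**Step 1: $X^{-1}$ is bounded in operator norm.** Otherwise $Xz\to0$ for some unit vectors $z$. Then $(X-I)z=-z+o(1)$, and $\|X-I\|<1$ forces $X=I-zz^\top+o(1)$. To reach a contradiction, we may take $X=I-zz^\top$.

Now $XX^\top=X$. Thus $a_i=c_i=\sqrt{1-z_i^2}$ and $G_{ik}=U_{ik}/a_k$, and (6) becomes

$$\langle\nabla_iF,u_i\rangle=\sum_k\big(a_k\kappa(U_{ik}/a_k)-\kappa(U_{ik})\big).$$

Every term is nonnegative by convexity of $\kappa$, and the term $k=i$ is at least $\kappa_1a_i(1-a_i)$. So (18) gives $\max_i|z_i|\to0$.

It follows that $Y=-\kappa_1zz^\top+o(1)$. Since $Xz=Uz=0$, (4) yields $(\nabla F)z=-\kappa_1z+o(1)$. The first condition in (8) says that $\langle z,b\rangle\to0$. Hence $|\Pi(\nabla F)z|\to\kappa_1$, contradicting the second condition.

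**Step 2: $\langle\nabla F,Z_B\rangle\to0$ for $B=I$ and for $B=e_1e_1^\top$.** By Step 1, $Z_B=O(1)$. By (8) and Lemma 1(a), it suffices to show that $b^\top Z_B\to0$.

For a diagonal matrix $\Lambda$, we have $|b^\top\Lambda|=\|\Lambda\|/\sqrt d$. Since $AN$ is the off-diagonal part of $X-I$, it follows from (8) that $b^\top AN\to0$. This handles the first term of (9).

For $B=I$, the second term is $(U_0A^{-1}-I)X+(X-I)$, and the same reasoning applies. For $B=e_1e_1^\top$, the second term is a single bounded row, so its product with $b^\top$ is $O(d^{-1/2})$.

**Step 3: the case $s_i^2\le\frac12$ for all $i$.** By (19), Lemma 4 applies to every row when $d$ is large. Identity (10) with $B=I$ gives $\sum_ia_is_i^2\to0$, so $U-I\to0$. By Lemma 1(a) and (4),

$$\nabla F(X)=\nabla F(A)+o(1)=\kappa_1(A-I)+o(1).$$

Since $\|\Pi(A-I)\|^2=(1-1/d)\|A-I\|^2$, condition (8) gives $A-I\to0$. Hence $X-I\to0$.

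**Step 4: the remaining case is impossible.** After relabeling, suppose $s_1^2>\frac12$. Drop the index $1$ from $a,c,s,\gamma,\beta,\nu$, and put $r_k=|X_k-e_k|$. Then

$$\sum_{k\ge2}r_k^2<c^2-(a-c)^2<\tfrac12 .\tag{20}$$

Since $\|X-I\|<1$, we have $\langle Xy,y\rangle>0$ for all $y\neq0$. So $X^{-1}e_1=\vartheta(e_1-\zeta)$, with $\vartheta>0$ and $\zeta_1=0$. This vector is orthogonal to $X_k$ for $k\ge2$. For $B=e_1e_1^\top$, Lemma 5 bounds the last sum in (10) below by

$$\frac\vartheta{10}|\zeta|^2\Big(1-2\sum_{k\ge2}r_k^2\Big)\ge0 .$$

Hence $\gamma+\beta\le o(1)$. Put $t=\max_{k\ge2}|U_{1k}|\le s$ and $\varphi=\rho(t)-\rho(c)$. Since $-\beta\le s^2\varphi$, and by (6) and (18),

$$\gamma\le s^2\varphi+o(1),\qquad\nu\ge-o(1).\tag{21}$$

We claim that $t\le c+o(1)$. Suppose $t>c$, with the maximum attained at $k=2$. Take $U_{12}=t$; if $U_{12}=-t$, multiply the following equation by $-1$. By (4) and (18), the $(1,2)$ entry of the gradient gives

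$$\nu t+a_2c_2\,g(G_{12})+\sum_{k\ge3}a_kg(G_{1k})U_{k2}=t\varphi+o(1).\tag{22}$$

By (20), $r_2<c$. So $c_2\ge s$ and $a_2G_{12}=\langle X_2,u_1\rangle\ge t-r_2>0$. The second term of (22) is therefore at least $s(t-r_2)$.

For large $d$, (19) gives $\sum_{k\ge3}a_k^2g(G_{1k})^2\le1.01\cdot\frac\pi2\gamma\le1.6\gamma$. By (20), $\sum_{k\ge3}U_{k2}^2\le c^2-r_2^2\le2c(c-r_2)$. So the sum in (22) has absolute value at most

$$\sqrt{3.2\,c\gamma(c-r_2)}\le s(c-r_2)+0.8\,c\gamma/s .$$

Substituting these bounds and (21) into (22), and dividing by $s$, we find

$$t-c\le(1+0.8c)\varphi+o(1).$$

By convexity of $\rho$, we have $\varphi\le(t-c)(s+c)Q$, with $Q$ as in (13). There are two ranges to check.

- If $0.1\le c^2<\frac12$, then $Q\le(\hat\rho(0.9)-\hat\rho(0.1))/0.8<0.375$ and $(1+0.8c)(s+c)<2.22$.
- If $c^2\le0.1$, then $Q\le\kappa_1<0.571$ and $(1+0.8c)(s+c)<1.59$.

In both ranges $t-c\le0.91(t-c)+o(1)$, which proves the claim.

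It follows that $\varphi\le o(1)$, so $\gamma\to0$ by (21). Then (19) gives $a\ge0.87$ for large $d$, and so $a-c\ge0.16$.

On the other hand, $\langle X_k-e_k,u_1\rangle=a_kG_{1k}-U_{1k}$, and $\sum_{k\ge2}a_k^2G_{1k}^2\le1.01\gamma\to0$. Therefore

$$s^2-o(1)\le\sum_{k\ge2}r_k^2<c^2-0.16^2,$$

which contradicts $s>c$. ∎

## Appendix D. Proofs of Theorem 2 and the corollaries

We use the splitting construction of Fukumizu and Amari [7]. Replacing a row $W_i$ by the two rows $tW_i$ and $(1-t)W_i$, with $0<t<1$, does not change the network function. The gradient with respect to a row depends only on the residual and on the direction of that row. So splitting takes critical points to critical points, both for $\mathcal L$ and for $F$.

### Proof of Theorem 2

**B.** In the coordinates of Section 2.2, $W$ becomes a critical point $X\ne X_\tau^*$ of $\mathcal G_\tau$ with $\|X-I\|\le1+o(1)$. By Lemma 2 it is asymptotically critical, and by Lemma 3 it satisfies $\|X-I\|>r_0$. Theorem 1 then gives $X=I-e_je_j^\top+o(1)$ for some $j$. This says that $W=C^{(j)}+o(1)$.

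**C.** Relabel so that $j=d$. Lemma 3 with $d'=d-1$ provides a critical point of the $(d-1)$-neuron loss within $o(1)$ of the first $d-1$ rows of $C$. Split one of its rows with $t=1/d$, and place the small part in row $d$. The result is a critical point $W=C^{(j)}+o(1)$.

**A.** Since $\|C-C^{(j)}\|=1+o(1)$ uniformly in $j$, part B gives the lower bound and part C the upper bound. ∎

### Proof of Corollary 1

Let $X$ be a critical point of $F$ with $\|X-I\|\le1$. By (4), $X\oplus I_n$ is critical for every $n$, and these matrices satisfy (8) as $n\to\infty$. By Theorem 1, $X$ equals $I$ or some $I-e_je_j^\top$. The latter has a zero row, so $X=I$.

Conversely, the matrix with rows $te_2,(1-t)e_2,e_3,\dots,e_d$ is critical for $0<t<1$, by splitting. Its distance from $I$ is $\sqrt{1+2t^2}$. ∎

### Proof of Corollary 2

Let $E=X_1^*-X_0^*$, so $E=o(1)$. On bounded balls about $I$ we have $\nabla\mu=U=I+O(1)$, and therefore

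$$\mu(X+E)-\mu(X)=\operatorname{tr}E+o(1).$$

Lemma 2, applied to both minima, now gives $\operatorname{tr}E\to0$ and $E^\top\epsilon\to0$. So translation by $E$ changes each of $\ell$, $\mu$ and $F_\tau$ by $o(1)$. It also maps the sphere of radius $r$ about $X_0^*$ onto the sphere of radius $r$ about $X_1^*$.

Evaluating at $X_\tau^*+re_1e_1^\top$ shows that the minimum of $\mathcal G_\tau$ on its sphere is $O(1)$. At either minimizer we thus have $\ell,\mu=O(1)$, and so $\langle b,Xb\rangle\to1$. By (7) and Lemma 1(b),

$$\mathcal G_1(X+E)=\mathcal G_0(X)+2\kappa_1+o(1)$$

whenever $X$ minimizes $\mathcal G_0$ on its sphere, or $X+E$ minimizes $\mathcal G_1$ on its sphere. The two minima therefore differ by $2\kappa_1+o(1)$. Dividing by $2\pi$ gives $\kappa_1/\pi=\frac12-\frac1\pi$. ∎
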